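# On the Fidelity and Generalization of Diffusion Models: Sampling without Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be judged by two errors: the distance of its output law from the target, and the mutual information between its output and the training set. Experiments have suggested that diffusion models must trade one against the other. We show that the statistical error of training can be removed from the first, at no more than the unavoidable cost in the second. We fit each reverse step by least squares on one frozen trajectory per training example, and use the fitting error as part of the sampler's noise. From $n$ examples, this produces almost $n$ synthetic examples that are jointly i.i.d. from the target, up to approximation error, discretization error and an exponentially small term. The bound has no variance term, and it applies with far fewer examples than parameters. If the features have leverage $K$, the whole synthetic dataset contains only as much information about the training set as about $K$ examples. We prove that this is optimal over all generators, including the constant. As an application, we generate accurately in total variation from a nonparametric class of $d$-dimensional random fields using $d^\gamma$ examples, for any $\gamma\in(0,1)$, although no method can learn the class from so few.

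## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate realistic data, but they sometimes reproduce training examples or parts of them (Carlini et al., 2023; Somepalli et al., 2023). To evaluate both aspects, Yi, Sun and Li (2023) split the risk of a generator into two errors. The *optimization error* compares the target with the output law averaged over the training set. The *generalization error* is controlled by the mutual information between the output and the training set. They proposed to reduce the second by predicting a less noisy state instead of the clean example. Sample quality then dropped, which they attributed to a trade-off between the two errors.

Existing statistical theory for diffusion models does not decide whether this trade-off is necessary. It bounds the distance between the target and the distribution learned from one training set. Such a bound must contain an estimation term, typically $p/n$ for $p$ parameters and $n$ examples. It says nothing when $n\ll p$, and for a synthetic dataset of size comparable to $n$ it does not tend to zero at all.

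We construct a diffusion sampler whose optimization error has no such term. Its model is an arbitrary fixed denoiser plus a linear combination of arbitrary fixed features. This covers random features, retraining the last layer of a network, and linearized fine-tuning. For any $m\le(1-3\varepsilon)n$, the generated dataset $\hat S$ of size $m$ satisfies

$$
\mathrm{TV}(\hat S,\ m\text{ i.i.d. target samples})\le\sqrt{2m(\mathcal A+\mathcal D)/\varepsilon}+2Np\,e^{-\varepsilon^2n/(3K)} .
$$

Here $\mathcal A$ is the *population* approximation error, $\mathcal D$ is the discretization error of $N$ steps, and $K$ is the leverage of the features. In dimension $d$, the leverage can be as small as $p/d$.

The mechanism is simple. Read backwards, a frozen forward trajectory is an exact run of the true reverse process. Regressing its increments on the features therefore gives the true drift plus a martingale error with *known* covariance. A reverse step needs noise anyway, so the sampler adds only the covariance that is still missing.

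We then determine the generalization error. Apart from an event covered by the bound above, any $b$ bits read from a generated sample contain at most about $bK/n$ bits about the training set. The entire output reveals about $K$ examples' worth of information, and a lower bound shows that this cannot be improved. Finally, we verify all hypotheses for a nonparametric class of random fields, at sample sizes where learning is impossible.

## 2 Related Work

**Generalization of Diffusion Models.** Sampling guarantees reduce accuracy to score error (Chen et al., 2023; Benton et al., 2024), and score estimation yields minimax rates for learning the distribution (Oko et al., 2023). Other work explains the absence of memorization through training time (Bonnaire et al., 2025) or restricted information (Hunt et al., 2026). Pai et al. (2026) relate the mutual information between sample and model to the variance of the score, and measure its scaling. Our sampler is a variant of the previous-state objective of Yi et al. (2023). It differs in freezing whole trajectories and in adjusting the sampler's noise.

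**Sampling without Learning.** Accuracy on average over the training set is also the criterion in sample amplification (Axelrod et al., 2020) and private sampling (Raskhodnikova et al., 2021). Bi et al. (2026) find sharp prices of novelty under this criterion for histogram models. Reducing the injected noise to compensate for the variance of an estimated Gaussian mean is a known device (Ghazi et al., 2023; Iverson et al., 2025). In statistics, exact synthetic data are obtained by conditioning on a sufficient statistic, as in the Gaussian construction of Burridge (2003). Barber and Janson (2022) and Awan and Cai (2020) give approximate versions that need an accurate parameter estimate. Awan and Cai also show that $n$ draws from a fitted parametric model remain distinguishable from real data as $n\to\infty$.

These are the closest earlier results. What is new here is that the Gaussian device can be applied at every step of a nonlinear reverse process. It then needs neither Gaussian data, nor a sufficient statistic, nor an accurate estimate of the distribution.

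**Tools.** We use the stochastic localization form of the reverse process (El Alaoui and Montanari, 2022) and treat discretization as Benton et al. (2024) do. Our leverage condition is that of Cohen et al. (2013). The proof of Theorem 2 is an entropy version of the martingale argument for hypercontractivity due to Neveu (1976).

## 3 The Two Errors of a Generative Model

An example is a pair $(c,x)\sim P_0$, where $x\in\mathbb R^d$ and $c$ is a prompt in a standard Borel space. For unconditional generation, $c$ is constant. The training set $S=\{(c^i,x^i)\}_{i\le n}$ is i.i.d. from $P_0$. A generator receives $S$ and fresh i.i.d. prompts $\tilde c^1,\dots,\tilde c^m$, and returns $\hat S=\{(\tilde c^j,z^j)\}_{j\le m}$.

**Definition 1.** The *optimization error* for a target $P$ is $\mathrm{TV}(\mathrm{Law}(\hat S),P^{\otimes m})$, where the law includes the randomness of $S$. The *generalization error* is $I(\hat S;S)$.

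For $m=1$ these are the two quantities in the decomposition of Yi et al. (2023), with bounded test functions. Neither is meaningful alone: copying makes the first zero, and ignoring the data makes the second zero.

**Example 1.** Let $P_0=\mathcal N(\vartheta,I_d)$ and $z^j=\bar x+w^j$, where $\bar x$ is the training mean. With independent standard noise $w^j$, the output has covariance $(I_m+\mathbf 1\mathbf 1^\top/n)\otimes I_d$. Its optimization error tends to one if $m=n/2$ and $d\to\infty$, however large $n$ is. If the noise instead has covariance $(I_m-\mathbf 1\mathbf 1^\top/n)\otimes I_d$, the optimization error is zero.

The next section extends this correction to general data.

## 4 Reusing Training Noise Removes Estimation Error

### 4.1 Revisiting the Diffusion Model

Attach to each example the trajectory

$$X_t=tx+B_t,\qquad 0\le t\le T,$$

where $B$ is an independent Brownian motion. Time is the signal-to-noise ratio. Thus $X_t/\sqrt{t(1+t)}$ is the usual noisy example with $\bar\alpha=t/(1+t)$, and decreasing $t$ runs the forward process. We target the law $P_T$ of $(c,X_T/T)$, which is the data with noise variance $1/T$.

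Write $\mu_t(c,y)=\mathbb E[x\mid c,X_t=y]$ for the denoiser, and $\mathrm{mmse}(t)=\mathbb E\|x-\mu_t(c,X_t)\|^2$. We assume throughout that $\mathbb E\|x\|^2<\infty$ and that $\mu_t(c,\cdot)$ is Lipschitz, uniformly in $c$ and $t\in(0,T]$. The constant never enters a bound. The assumption holds for bounded data, with or without added Gaussian noise. We usually omit the prompt from the notation.

We use three standard facts (Guo et al., 2005; El Alaoui and Montanari, 2022). In the filtration of $(c,X)$, the process $\mu_t(X_t)=\mathbb E[x\mid c,X_{[0,t]}]$ is a martingale. In the same filtration,

$$dX_t=\mu_t(X_t)\,dt+dV_t,\qquad X_0=0,\tag{1}$$

for a Brownian motion $V$. Finally, the information in one example at our noise level is

$$\mathcal I:=I(x;X_T\mid c)=\tfrac12\int_0^T\mathrm{mmse}(t)\,dt .$$

### 4.2 The Sampler

Fix a grid $0=t_0<\dots<t_N=T$ with $\Delta_k=t_{k+1}-t_k$, and a ridge parameter $\lambda\ge0$. At step $k$ the model is $b_k+\Phi_k\theta$. The baseline $b_k(c,y)\in\mathbb R^d$ and the feature matrix $\Phi_k(c,y)$, which has $d$ rows and at most $p$ columns, are fixed square-integrable functions. No smoothness is required of them.

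**Assumption 1 (leverage).** For every $k$, the matrix $\Sigma_k=\mathbb E[\Phi_k(X_{t_k})^\top\Phi_k(X_{t_k})]+\lambda I$ is invertible, and almost surely
$$\Phi_k(X_{t_k})\Sigma_k^{-1}\Phi_k(X_{t_k})^\top\preceq KI_d .$$

If $\|\Phi_k\|_{\rm op}\le1$ and $\lambda>0$, this holds for every data law with $K=1/\lambda$. For a linear layer on $q$ scalar features, $p=qd$, but $K$ is only the leverage of those $q$ features.

Fix $\varepsilon\in(0,1/6]$ and put

$$\kappa=\frac{K}{(1-\varepsilon)n}.$$

Draw one trajectory $X^i$ per training example, and stack them into $X_t\in\mathbb R^{nd}$. Functions act on stacked vectors block by block. Let $W$ be an independent Brownian motion in $\mathbb R^{md}$. Start from $Z_0=0\in\mathbb R^{md}$, and for $k=0,\dots,N-1$ do the following.

1. Stack the matrices $\Phi_k(c^i,X^i_{t_k})$ into $F_k$, and the matrices $\Phi_k(\tilde c^j,Z_k^j)$ into $G_k$. Put $A_k=F_k^\top F_k+n\lambda I$.

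2. Check that $A_k$ is invertible, that $G_k^\top G_k\preceq(1-\varepsilon)A_k$, and that $\Phi_kA_k^{-1}\Phi_k^\top\preceq\kappa I_d$ at every training point. If not, stop and return $z^1=\dots=z^m=0$.

3. Regress the next, less noisy, state on the current one:
$$\hat\theta_k=\arg\min_\theta\Big\|\frac{X_{t_{k+1}}-X_{t_k}}{\Delta_k}-b_k(X_{t_k})-F_k\theta\Big\|^2+n\lambda\|\theta\|^2 .$$

4. With $H_k=G_kA_k^{-1}F_k^\top$, set
$$Z_{k+1}=Z_k+\Delta_k\big(b_k(Z_k)+G_k\hat\theta_k\big)+(I-H_kH_k^\top)^{1/2}(W_{t_{k+1}}-W_{t_k}).\tag{2}$$

The output is $z^j=Z_N^j/T$. The fitted part of (2) is a combination of training increments:

$$\Delta_kG_k\hat\theta_k=H_k\big(X_{t_{k+1}}-X_{t_k}-\Delta_kb_k(X_{t_k})\big).\tag{3}$$

As an estimate, $\hat\theta_k$ is poor, since its variance grows like $1/\Delta_k$. By (1) and (3), however, the noise it contributes to a step is $H_k(V_{t_{k+1}}-V_{t_k})$. The last term of (2) completes this to a standard Brownian increment.

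### 4.3 Optimization Error of the Sampler

Define the approximation and discretization errors

$$\mathcal A=\sum_k\Delta_k\min_\theta\Big\{\mathbb E\big\|(\mu_{t_k}-b_k-\Phi_k\theta)(X^1_{t_k})\big\|^2+\lambda\|\theta\|^2\Big\},$$

$$\mathcal D=\sum_k\int_{t_k}^{t_{k+1}}\big(\mathrm{mmse}(t_k)-\mathrm{mmse}(t)\big)\,dt .$$

Neither depends on $n$. Both would be present with unlimited training data.

**Theorem 1.** Suppose Assumption 1 holds, $n\ge2$ and $1\le m\le(1-3\varepsilon)n$. On an enlarged probability space there is a dataset $S^*=\{(\tilde c^j,z^{*j})\}_{j\le m}$ with law exactly $P_T^{\otimes m}$ such that

$$\mathbb P(\hat S\ne S^*)\le\eta:=\sqrt{\frac{2m(\mathcal A+\mathcal D)}{\varepsilon}}+2Np\exp\Big(-\frac{\varepsilon^2n}{3K}\Big).$$

In particular, the optimization error is at most $\eta$.

The proof is in Appendix A. There we also check that if $\mathrm{mmse}(0)\le\sigma^2d$ and $N\ge\Lambda:=\log(1+\sigma^2T)$, a geometric grid gives

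$$\mathcal D\le 2d\Lambda(1+2\Lambda)/N.\tag{4}$$

For a well-specified model with $\lambda=0$, we have $\mathcal A=0$. The number of examples needed for optimization error $\alpha$ is then $K$ times a factor logarithmic in $p,d,m,\Lambda$ and $1/\alpha$. Higher fidelity costs more steps, but almost no more data.

## 5 Small Leverage Guarantees Generalization

### 5.1 Generalization Error of the Sampler

Noisy copies of the training examples would also have law $P_T^{\otimes m}$. The next two theorems, proved in Appendix B, show that our samples are very different from copies.

**Theorem 2.** The dataset $S^*$ in Theorem 1 can be chosen with the following property. Let $y^j$ be obtained from $(\tilde c^j,z^{*j})$ through an arbitrary channel, with independent channel noise for different $j$. Then

$$I\big(\tilde c^{1:m},y^{1:m};\,S,X\big)\le\kappa\sum_{j=1}^mI(y^j;z^{*j}\mid\tilde c^j).$$

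This is a strong data processing inequality with coefficient about $K/n$. It has no further dependence on $d$, $T$ or $N$. It also covers the frozen trajectories, and hence the trained parameters. Since the channel is arbitrary, it can be applied to any fixed part of an image.

**Corollary 1.** Let $f$ take finitely many values, for example a quantized patch. Suppose that under $P_T$ it has entropy $h$, and that each value has probability at most $e^{-h_\infty}<1/n$. Then

$$\mathbb P\big(f(z^1)\in\{f(x^1),\dots,f(x^n)\}\big)\le\eta+\frac{\kappa h+\log2}{h_\infty-\log n}.$$

Mutual information is not continuous in total variation, so we also bound it directly for the actual output.

**Theorem 3.** Under the assumptions of Theorem 1,

$$I(\hat S;S)\le\frac{K}{1-\varepsilon}\Big(\mathcal I+\frac{\mathcal D}2\Big)+\frac{n\mathcal A}2+\log2 .$$

When $m$ is comparable to $n$ and $\eta$ is small, $n\mathcal A$ and $n\mathcal D$ are small too. The generalization error is then at most about $K\mathcal I$, whereas $m$ noisy copies reveal $m\mathcal I$.

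The two errors thus have separate sources. The bias of the regression controls the optimization error, and its variance appears only in the generalization error. Increasing $\lambda$ lowers $K$ and raises $\mathcal A$, and this is the only trade-off left in the bounds.

### 5.2 The Generalization Error Is Optimal

Let $c$ be uniform on $\{1,\dots,q\}$ and $x\mid c\sim\mathcal N(\vartheta_c,I_d)$, with $\vartheta\in\mathbb R^{d\times q}$ unknown. Then $\mu_t(c,y)=(y+\vartheta_c)/(1+t)$. Taking $b_k=y/(1+t_k)$, $\Phi_k\theta=\theta_c$ and $\lambda=0$ gives

$$K=q,\qquad \mathcal A=0,\qquad \mathcal I=\tfrac d2\log(1+T).$$

**Theorem 4.** Let $m\le n$. Suppose that a generator, of any form, has optimization error at most $\alpha$ for the target $P_T$ under every $\vartheta$. Then for every $\delta\in(0,1)$,

$$\sup_\vartheta I(\hat S;S)\ge-\frac{qd}2\log\Big(1-\omega^2\,\frac mn\,\frac T{1+T}\Big),\qquad
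\omega=\frac{\big(1-\alpha-\frac2{d\delta^2}-\frac q{n\delta^2}\big)_+}{1+\delta}.$$

The proof is in Appendix B. Fix $T$, and let $d\to\infty$ and $n/(q\log(nd))\to\infty$. Choose $N=(nd)^2$ and let $\varepsilon\to0$ slowly. Our sampler then returns $(1-o(1))n$ examples, with optimization error $o(1)$ and generalization error at most $(1+o(1))K\mathcal I$. By Theorem 4, every generator with the first two properties has worst-case generalization error at least $(1-o(1))K\mathcal I$. Moreover, accepting any fixed optimization error $\alpha<1$ saves at most a constant factor.

## 6 Generation Is Possible Where Learning Is Not

Let $\Gamma$ be a known graph on $\{1,\dots,d\}$ with degrees at most $D$, such as a pixel grid. Let $\mathcal P(\Gamma,\beta)$ consist of the laws of $x=s+\xi$ with the following properties:

- $\xi\sim\mathcal N(0,I_d)$ is independent of $s$;
- $\|s\|_\infty\le\beta$;
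- the restrictions of $s$ to two disjoint vertex sets are independent whenever no edge joins the sets.

For example, $s$ can be produced from independent latent variables by an arbitrary network with bounded outputs and local receptive fields. The class is nonparametric. Its correlations can be of order $\beta^2$, which on a grid is detectable from a single sample once $d\beta^4\gg1$.

**Theorem 5.** Fix $D\ge1$ and $\gamma\in(0,1)$. There is $c_0>0$ such that the following holds with $\beta=c_0/\sqrt{\log d}$, $n=\lceil d^\gamma\rceil$ and $m=\lfloor n/2\rfloor$.

(a) For all large $d$, there are features for which the sampler runs in time polynomial in $d$ and, for every $P_0\in\mathcal P(\Gamma,\beta)$,

$$\mathrm{TV}\big(\mathrm{Law}(\hat S),P_0^{\otimes m}\big)\le\frac1d,\qquad\kappa\le2d^{-\gamma/2},\qquad I(\hat S;S)\le3d^{1+\gamma/2}\log d .$$

(b) Every estimator $\hat P_S$ based on $n$ examples has $\sup_{P_0\in\mathcal P(\Gamma,\beta)}\mathbb E\,\mathrm{TV}(\hat P_S,P_0)\to1$ as $d\to\infty$.

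The proof is in Appendix C. The target in (a) is the clean data law. The information revealed is $O(d^{-\gamma/2}\log d)$ per generated coordinate. By (b), no guarantee that works by learning the distribution could give (a), whatever the architecture or training method.

## 7 Conclusion

A diffusion sampler can use its own estimation error as noise. Its fidelity is then limited by approximation and discretization alone, up to an exponentially small term. Its dependence on the training set is governed by the leverage and matches a lower bound for all generators.

The results concern least-squares training over fixed features, and do not analyze feature learning by gradient descent. Fidelity is averaged over the training set, as Theorem 5(b) shows it must be at these sample sizes. The information bounds are also averages, and do not assert differential privacy.

## A Proofs in Section 4

Throughout, $\theta_k$ is the minimizer in the definition of $\mathcal A$. We use two known inequalities.

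*Matrix Bernstein* (Tropp, 2012, Theorem 1.4). Let $Y_i$ be independent centered symmetric $p\times p$ matrices with $\|Y_i\|_{\rm op}\le K$ and $\|\sum_i\mathbb EY_i^2\|_{\rm op}\le v$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge u\Big)\le p\exp\Big(-\frac{u^2}{2v+2Ku/3}\Big).$$

*Entropy of a drift* (Föllmer's inequality; see Lehec, 2013). Let $W$ be a Brownian motion in some filtration and let $g$ be progressively measurable. The law of $W+\int_0^\cdot g_t\,dt$ has KL divergence at most $\frac12\mathbb E\int\|g_t\|^2dt$ from Wiener measure. We apply this conditionally on the initial $\sigma$-field.

**Lemma 1.** Let $A=F^\top F+n\lambda I$ be invertible, let $G^\top G\preceq(1-\varepsilon)A$, and put $H=GA^{-1}F^\top$. Then

$$HH^\top\preceq GA^{-1}G^\top\preceq(1-\varepsilon)I,\qquad H^\top H\preceq FA^{-1}F^\top,$$

and for all vectors $\theta,e$,

$$\|H(F\theta+e)-G\theta\|^2\le\|e\|^2+n\lambda\|\theta\|^2.\tag{5}$$

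*Proof.* The matrix inequalities follow from $F^\top F\preceq A$ and $\|GA^{-1/2}\|_{\rm op}^2\le1-\varepsilon$. For (5), write

$$H(F\theta+e)-G\theta=GA^{-1/2}\cdot A^{-1/2}\big[F^\top,\ \sqrt{n\lambda}\,I\big]\cdot\begin{pmatrix}e\\-\sqrt{n\lambda}\,\theta\end{pmatrix}.$$

The middle factor has orthonormal rows. ∎

### Proof of Theorem 1

The generated paths depend on the training paths, so the regression error at a generated point is not an ordinary test error. We handle this by constructing $M=\lfloor(1-3\varepsilon)n\rfloor$ exact paths at once, even when $m=1$, and dividing the deterministic bound (5) among them. Note that $m\le M$ and $n\le3M$.

**Step 1: an exact process.** Extend the fresh prompts to $M$ i.i.d. prompts, and let $W^\circ$ be an independent Brownian motion in $\mathbb R^{Md}$. Let $\mathcal G_t$ be generated by all training and fresh prompts and by $X_{[0,t]}$. Put $\mathcal F_t=\mathcal G_t\vee\sigma(W^\circ_{[0,t]})$. Stack the Brownian motions in (1) into $V$. Then $(V,W^\circ)$ is an $\mathcal F$-Brownian motion.

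We define $Z_t^*\in\mathbb R^{Md}$ one interval at a time, starting from $Z_0^*=0$. Let $G_k^*$ stack the features of the $M$ blocks of $Z^*_{t_k}$, and let

$$E_k=\big\{A_k\succeq(1-\varepsilon)n\Sigma_k\big\}\cap\big\{G_k^{*\top}G_k^*\preceq(1-2\varepsilon)n\Sigma_k\big\}.$$

On $E_k$ we have $G_k^{*\top}G_k^*\preceq(1-\varepsilon)A_k$, so Lemma 1 applies. Put $H_k^*=G_k^*A_k^{-1}F_k^\top$ on $E_k$, and $H_k^*=0$ otherwise. This matrix is $\mathcal F_{t_k}$-measurable. On $[t_k,t_{k+1}]$ set

$$d\tilde B_t=H_k^*\,dV_t+(I-H_k^*H_k^{*\top})^{1/2}dW_t^\circ,\qquad dZ_t^*=\mu_t(Z_t^*)\,dt+d\tilde B_t.\tag{6}$$

The second equation has a unique strong solution, since $\mu_t$ is Lipschitz.

By Lévy's characterization, $\tilde B$ is a standard $\mathcal F$-Brownian motion. Its $M$ blocks are therefore independent of each other and of the prompts. Comparing (6) with (1), the pairs $(\tilde c^j,Z^{*j})$ are i.i.d. with the law of $(c^1,X^1)$. Put $z^{*j}=Z_T^{*j}/T$.

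**Step 2: the events $E_k$ are likely.** For one trajectory, let $Y=\Sigma_k^{-1/2}\Phi_k^\top\Phi_k\Sigma_k^{-1/2}$. Then $0\preceq Y\preceq KI$, $\mathbb EY\preceq I$ and $\mathbb E(Y-\mathbb EY)^2\preceq KI$. Writing $Y_i$ and $Y_j^*$ for the training and exact paths,

$$\Sigma_k^{-1/2}A_k\Sigma_k^{-1/2}=nI+\sum_{i\le n}(Y_i-\mathbb EY),$$

$$\Sigma_k^{-1/2}G_k^{*\top}G_k^*\Sigma_k^{-1/2}\preceq MI+\sum_{j\le M}(Y_j^*-\mathbb EY).$$

Each sum has independent terms, the second by Step 1. Apply matrix Bernstein with $v=nK$ and $u=\varepsilon n$, to the negative of the first sum and to the second sum. A union bound, which needs no independence between the two, gives

$$\mathbb P\Big(\bigcup_kE_k^c\Big)\le2Np\,e^{-\varepsilon^2n/(3K)}.\tag{7}$$

**Step 3: the drift mismatch.** For $t\in[t_k,t_{k+1})$ and a path $U$, let

$$e_t(U)=\mu_t(U_t)-b_k(U_{t_k})-\Phi_k(U_{t_k})\theta_k .$$

The martingale increment $\mu_t(X^1_t)-\mu_{t_k}(X^1_{t_k})$ is orthogonal to functions of $(c^1,X^1_{t_k})$, and its second moment is $\mathrm{mmse}(t_k)-\mathrm{mmse}(t)$. Hence

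$$\sum_k\int_{t_k}^{t_{k+1}}\big(\mathbb E\|e_t(X^1)\|^2+\lambda\|\theta_k\|^2\big)dt=\mathcal A+\mathcal D.\tag{8}$$

Define

$$\delta_t=\mathbf 1_{E_k}\Big[\mu_t(Z_t^*)-b_k(Z_{t_k}^*)-H_k^*\big(\mu_t(X_t)-b_k(X_{t_k})\big)\Big].$$

The bracket equals $e_t(Z^*)+G_k^*\theta_k-H_k^*(F_k\theta_k+e_t(X))$. By (5),

$$\|\delta_t\|^2\le2\|e_t(Z^*)\|^2+2\|e_t(X)\|^2+2n\lambda\|\theta_k\|^2 .$$

By Step 1 and (8), $\mathbb E\int\|\delta_t\|^2dt\le2(M+n)(\mathcal A+\mathcal D)\le8M(\mathcal A+\mathcal D)$. The construction is symmetric in the $M$ blocks. So if $\Pi$ selects the first $m$ blocks,

$$\mathbb E\int_0^T\|\Pi\delta_t\|^2dt\le8m(\mathcal A+\mathcal D).\tag{9}$$

**Step 4: comparison with the sampler.** Let $C_k=(I-\Pi H_k^*H_k^{*\top}\Pi^\top)^{1/2}$. By Lemma 1, $C_k\succeq\sqrt\varepsilon\,I$. On $[t_k,t_{k+1}]$ define

$$dW_t=C_k^{-1}\Pi(I-H_k^*H_k^{*\top})^{1/2}dW_t^\circ,\qquad dW_t'=dW_t+C_k^{-1}\Pi\delta_t\,dt .$$

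Write $O=(S,X_{[0,T]},\tilde c^{1:M})$. By Lévy's characterization, $W$ is a Brownian motion in the filtration $\sigma(O,W^\circ_{[0,t]})$. In particular it is independent of $O$, so it is a valid noise input for the sampler. The entropy inequality, (9) and Pinsker's inequality give

$$\mathrm{TV}\big(\mathrm{Law}(O,W'),\mathrm{Law}(O,W)\big)\le\sqrt{2m(\mathcal A+\mathcal D)/\varepsilon}.\tag{10}$$

On $E_k$, substituting $dV=dX-\mu_t(X_t)dt$ into (6) yields

$$d(\Pi Z_t^*)=b_k(\Pi Z_{t_k}^*)\,dt+\Pi H_k^*\big(dX_t-b_k(X_{t_k})\,dt\big)+C_k\,dW_t'.$$

Integrated over the interval, this is exactly (2)–(3) at the state $\Pi Z^*_{t_k}$, with noise $W'$. The sampler's checks pass at this state, by the definition of $E_k$ and Assumption 1. By induction, on $\bigcap_kE_k$ the sampler run with $W'$ returns $S^*$.

By (7) and (10), the laws of $(O,\hat S)$ and $(O,S^*)$ are within $\eta$ in total variation. A maximal coupling conditional on $O$ completes the proof. It preserves the joint law of $(O,S^*)$. ∎

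### Proof of (4)

The linear estimator gives $\mathrm{mmse}(t)\le d\sigma^2/(1+\sigma^2t)$. Choose $1+\sigma^2t_k=(1+h)^k$ with $h=e^{\Lambda/N}-1\le2\Lambda/N$. Then $\Delta_k\,\mathrm{mmse}(t_k)\le hd$ and $0\le\Delta_k-\Delta_{k-1}\le h\Delta_k$. Since mmse is nonincreasing, summation by parts gives

$$\mathcal D\le\Delta_0\,\mathrm{mmse}(0)+\sum_{k=1}^{N-1}(\Delta_k-\Delta_{k-1})\,\mathrm{mmse}(t_k)\le hd(1+Nh).\qquad∎$$

## B Proofs in Section 5

### Proof of Theorem 2

We use the construction (6). Mutual information is a supremum over finite quantizations, and quantizing $y^j$ only decreases the right side. So we may assume that each $y^j$ has a finite alphabet. Mixing each channel with the uniform law and passing to the limit, we may also assume that its probabilities are bounded below.

For each letter $a$, let

$$R_t^j(a)=\mathbb P\big(y^j=a\mid\tilde c^j,\tilde B^j_{[0,t]}\big).$$

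By martingale representation, $dR_t^j(a)=R_t^j(a)\,u_t^j(a)\cdot d\tilde B_t^j$. Since these probabilities sum to one,

$$\sum_aR_t^j(a)u_t^j(a)=0.\tag{11}$$

The variable $z^{*j}$ is a function of $(\tilde c^j,\tilde B^j)$, so $R^j_T$ is the channel's output law. Itô's formula for $R\log R$ therefore gives

$$I(y^j;z^{*j}\mid\tilde c^j)=\tfrac12\,\mathbb E\int_0^T\sum_aR_t^j(a)\|u_t^j(a)\|^2dt.\tag{12}$$

For a tuple $\mathbf a=(a_1,\dots,a_m)$, put $R_t(\mathbf a)=\prod_jR_t^j(a_j)$. Stack the vectors $u_t^j(a_j)$, padded with zeros, into $u_t(\mathbf a)\in\mathbb R^{Md}$. The blocks of $\tilde B$ are independent $\mathcal F$-Brownian motions, so $R$ is an $\mathcal F$-martingale with $dR=R\,u\cdot d\tilde B$. Let

$$\bar R_t=\mathbb E[R_T\mid\mathcal G_t]=\mathbb E[R_t\mid\mathcal G_t].$$

Since (1) has a unique strong solution, $\mathcal G$ is generated by the prompts and $V$. Hence $d\bar R_t=\ell_t\cdot dV_t$ for some $\ell$. Write $H_t^*=H_k^*$ on $(t_k,t_{k+1}]$. For every bounded $\mathcal G$-predictable $g$, (6) gives

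$$\mathbb E\int\ell_t\cdot g_t\,dt=\mathbb E\Big[R_T\int g_t\cdot dV_t\Big]=\mathbb E\int R_t\,(H_t^{*\top}u_t)\cdot g_t\,dt .$$

Thus $\ell_t=\mathbb E[R_tH_t^{*\top}u_t\mid\mathcal G_t]$ for almost every $t$. By Cauchy–Schwarz,

$$\|\ell_t\|^2/\bar R_t\le\mathbb E\big[R_t\|H_t^{*\top}u_t\|^2\mid\mathcal G_t\big].$$

The process $Z^*$ is a function of the prompts, $X$ and $W^\circ$, and $W^\circ$ is independent of $O$. So $\bar R_T$ is the law of $y^{1:m}$ given $O$. Also, $\bar R_0$ is its law given $\tilde c^{1:m}$. The fresh prompts are independent of $(S,X)$, so the left side of the theorem is at most

$$\sum_{\mathbf a}\mathbb E\big[\bar R_T\log\bar R_T-\bar R_0\log\bar R_0\big]\le\tfrac12\,\mathbb E\int_0^T\sum_{\mathbf a}R_t(\mathbf a)\|H_t^{*\top}u_t(\mathbf a)\|^2dt,$$

where we used Itô's formula again. Let $H_t^{*j}$ be the $j$th row block of $H_t^*$. By (11) the cross terms between different $j$ vanish, and the last sum equals

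$$\sum_j\sum_aR_t^j(a)\,\|(H_t^{*j})^\top u_t^j(a)\|^2 .$$

On $E_k$, Lemma 1 and Assumption 1 give

$$H_k^{*j}(H_k^{*j})^\top\preceq\Phi_k(Z_{t_k}^{*j})A_k^{-1}\Phi_k(Z_{t_k}^{*j})^\top\preceq\kappa I .$$

Off $E_k$ this block is zero. The theorem now follows from (12). ∎

### Proof of Corollary 1

Use $f$ as the first channel and constants for the others. Then $I(f(z^{*1});S)\le\kappa h$. If $f(z^{*1})$ and $S$ were independent, the copying event would have probability at most $ne^{-h_\infty}$. Let $\pi$ be its actual probability. Data processing for KL divergence gives

$$\kappa h\ge\pi(h_\infty-\log n)-\log2 .$$

Replacing $z^{*1}$ by $z^1$ costs at most $\eta$. ∎

### Proof of Theorem 3

Consider the reference chain whose $k$th increment at state $Z$ is $\mathcal N\big(\Delta_k(b_k+\Phi_k\theta_k)(Z),\Delta_kI\big)$. It does not depend on $S$. Let $\tilde Z$ follow the sampler until a check fails, and follow the reference chain from then on. The output is a function of $\tilde c$, $\tilde Z$ and one bit recording failure. Hence

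$$I(\hat S;S)\le I(\tilde Z;S\mid\tilde c)+\log2 .$$

Take a step at which the sampler is still running. Condition on $S$, $\tilde c$, and the paths $B,W$ up to $t_k$. Stack the clean examples into $x\in\mathbb R^{nd}$. Then $X_{t_{k+1}}-X_{t_k}=\Delta_kx+B_{t_{k+1}}-B_{t_k}$. By (2)–(3), the increment of $\tilde Z$ is conditionally Gaussian with covariance $\Delta_kI$. Its mean differs from the reference mean by $\Delta_k(r_k+r_k')$, where

$$r_k=H_k\big(x-\mu_{t_k}(X_{t_k})\big),\qquad r_k'=H_k\big(F_k\theta_k+e_{t_k}(X)\big)-G_k\theta_k .$$

Set both to zero once a check has failed. Mutual information is at most the expected KL divergence to any reference that does not depend on $S$. The chain rule and convexity therefore give

$$I(\tilde Z;S\mid\tilde c)\le\tfrac12\sum_k\Delta_k\,\mathbb E\|r_k+r_k'\|^2 .$$

Now condition only on the prompts and on $X,W$ up to $t_k$. This determines $H_k$, $r_k'$ and whether the sampler is running. The vectors $x^i-\mu_{t_k}(X^i_{t_k})$ are conditionally independent and centered. By Lemma 1 and the sampler's checks, each column block of $H_k$ has squared operator norm at most $\kappa$. Together with (5), this gives

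$$\mathbb E\|r_k+r_k'\|^2\le n\kappa\,\mathrm{mmse}(t_k)+n\big(\mathbb E\|e_{t_k}(X^1)\|^2+\lambda\|\theta_k\|^2\big).$$

Sum over $k$, using $\sum_k\Delta_k\,\mathrm{mmse}(t_k)=2\mathcal I+\mathcal D$ and $n\kappa=K/(1-\varepsilon)$. ∎

### Proof of Theorem 4

Assume $\omega>0$, since otherwise there is nothing to prove. Let $n_c$ and $m_c$ count the training and fresh prompts equal to $c$. Define $d\times q$ matrices with columns

$$\Xi_c=n_c^{-1/2}\sum_{i:\,c^i=c}(x^i-\vartheta_c),\qquad U_c=\sum_{j:\,\tilde c^j=c}(z^j-\vartheta_c).$$

If $n_c=0$, let $\Xi_c$ be an independent standard Gaussian vector. Under every $\vartheta$, the matrix $\Xi$ is standard Gaussian. Put $\varrho^2=(1+\delta)md(1+1/T)$, and let $R$ be the projection of $U$ onto the Frobenius ball of radius $\varrho$. For fixed $\vartheta$, data processing gives $I(\hat S;S)\ge I(R;\Xi)$.

If $\hat S$ had law $P_T^{\otimes m}$, then $\|U\|^2/(1+1/T)$ would have conditional mean $md$ and conditional variance at most $2dm^2$, given the prompts. Chebyshev's inequality and the accuracy hypothesis give

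$$\mathbb P_\vartheta(\|U\|\ge\varrho)\le\alpha+\frac2{d\delta^2}.$$

Similarly, $0<n_{\tilde c^j}<(1+\delta)n/q$ except with probability $q/(n\delta^2)$. Hence, for every $\vartheta$,

$$\mathbb E_\vartheta\Big[\mathbf 1_{\{\|U\|<\varrho\}}\sum_{c:\,n_c>0}\frac{m_c}{\sqrt{n_c}}\Big]\ge m\omega\sqrt{\frac{(1+\delta)q}n}.\tag{13}$$

Give $\vartheta$ the prior $\mathcal N(0,\tau^2I)$. The generator does not see $\vartheta$, so the posterior given $(S,\hat S)$ is the Gaussian posterior given $S$. Its log density has gradient $\sqrt{n_c}\,\Xi_c-\vartheta_c/\tau^2$ in $\vartheta_c$. With the data fixed, $R$ is bounded and Lipschitz in $\vartheta$. Projection onto a convex set is monotone, so almost everywhere

$$-\partial R_{ac}/\partial\vartheta_{ac}\ge m_c\mathbf 1_{\{\|U\|<\varrho\}}.$$

Integrate by parts under the posterior, divide by $\sqrt{n_c}$, and sum over $a$ and over $c$ with $n_c>0$. Empty classes contribute zero to $\mathbb E\langle\Xi,R\rangle$. Using (13) and $\mathbb E\|\vartheta\|\le\tau\sqrt{qd}$,

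$$\mathbb E\langle\Xi,R\rangle\ge dm\omega\sqrt{(1+\delta)q/n}-\varrho\sqrt{qd}/\tau .$$

Put $\rho_\vartheta=\mathbb E_\vartheta\langle\Xi,R\rangle/(\varrho\sqrt{qd})$. Letting $\tau\to\infty$ shows that

$$\sup_\vartheta\rho_\vartheta^2\ge\omega^2\,\frac mn\,\frac T{1+T}.$$

Since $\|R\|\le\varrho$, the choice $a=\mathbb E_\vartheta\langle\Xi,R\rangle/\varrho^2$ gives $\mathbb E_\vartheta\|\Xi-aR\|^2\le qd(1-\rho_\vartheta^2)$. The Gaussian rate–distortion bound then gives $I(R;\Xi)\ge-\frac{qd}2\log(1-\rho_\vartheta^2)$. ∎

## C Proofs in Section 6

### Proof of Theorem 5(a)

All inequalities below hold for $d$ large enough, depending on $D$ and $\gamma$. Take $T=d^3$, $N=d^7$, $\varepsilon=1/6$, $\lambda=0$, and the grid of (4) with $\sigma^2=2$. Gaussian conditioning gives

$$\mu_t(y)=\frac{y+\mathbb E[s\mid X_t=y]}{1+t}.$$

Take $b_k(y)=y/(1+t_k)$. At $t_0=0$ the choice $\Phi_0=I_d$ has leverage one and no approximation error.

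Now fix $t=t_k>0$ and put $\nu=t/(1+t)$. Then

$$v:=X_t/\sqrt{t(1+t)}=\sqrt\nu\,s+\zeta,$$

where $\zeta\sim\mathcal N(0,I_d)$ is independent of $s$. We must approximate $\bar s_a(v)=\mathbb E[s_a\mid v]$ for each vertex $a$.

**Step 1: local polynomials.** Put $L=d^{\gamma/20}$ and $\ell=\lceil400/\gamma\rceil$. Let $r$ be the largest integer with $((4D+4)\sqrt\ell)^r\le L$, so that $r$ is of order $\log d$.

Let $J_a$ be the set of multi-indices of total degree at most $r$ that are supported in a connected vertex set containing $a$ and having at most $r+1$ vertices. Each such vertex set is the range of a lazy walk of $2r$ steps from $a$. It supports at most $\binom{2r+1}r\le4^r$ of these multi-indices. So $|J_a|\le(2D+2)^{2r}$.

Let $\phi_a=(h_\alpha)_{\alpha\in J_a}$ be the corresponding orthonormal Hermite polynomials. Since $J_a$ is downward closed, their span equals the span of the corresponding monomials, and it is invariant under translations. In one variable,

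$$h_j(w+u)=\sum_{i\le j}\sqrt{\tbinom ji/i!}\;u^i\,h_{j-i}(w).$$

Hence $\|h_\alpha(\zeta+u)\|_{L^2}\le2^r$ whenever $\|u\|_\infty\le1$. Translation by $u$, and its inverse, therefore have norm at most $2^r\sqrt{|J_a|}\le L$ on this span.

Gaussian hypercontractivity states that $\|f\|_{L^\ell}\le(\ell-1)^{r/2}\|f\|_{L^2}$ for polynomials of degree at most $r$. Conditioning on $s$, we obtain

$$\mathbb E(\theta\cdot\phi_a(v))^2\ge L^{-2}\|\theta\|^2,\qquad\mathbb E\|\phi_a(v)\|^\ell\le L^\ell .$$

By Cauchy–Schwarz, every event $E$ with $\mathbb P(E^c)\le d^{-20}$ satisfies

$$\mathbb E\big[(\theta\cdot\phi_a(v))^2\mathbf 1_E\big]\ge(L^{-2}-L^2d^{-10})\|\theta\|^2\ge\frac{\|\theta\|^2}{2L^2}.\tag{14}$$

**Step 2: leverage.** Let $\Omega_a=\{\|\phi_a(v)\|\le L^2\}$. Markov's inequality gives $\mathbb P(\Omega_a^c)\le L^{-\ell}\le d^{-20}$. Give output coordinate $a$ its own parameters, with features $\phi_a\mathbf 1_{\Omega_a}$. Then $\Phi_k\Sigma_k^{-1}\Phi_k^\top$ is diagonal, and by (14) its entries are at most $2L^6$. Assumption 1 thus holds with $K=d^{\gamma/2}$, and $p\le dL^2\le d^2$.

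**Step 3: approximation.** By Bayes' rule,

$$\bar s_a(v)=\frac{\mathbb E_s[s_ae^\Psi]}{\mathbb E_s[e^\Psi]},\qquad\Psi=\sum_{a'}\psi_{a'},\qquad\psi_{a'}=\sqrt\nu\,v_{a'}s_{a'}-\frac{\nu s_{a'}^2}2,$$

where $v$ is held fixed and $s$ has its prior law. The event $\Omega=\{\|v\|_\infty\le7\sqrt{\log d}\}$ has probability at least $1-d^{-20}$. On it, $|\psi_{a'}|\le8c_0$.

We use the cumulant bound of Féray et al. (2016, Chapter 9). If bounded variables $Y_0,\dots,Y_j$ have a dependency graph with $\mathrm{ST}$ spanning trees, their joint cumulant satisfies

$$|\mathrm{cum}(Y_0,\dots,Y_j)|\le2^j\,\mathrm{ST}\prod_i\|Y_i\|_\infty .$$

Apply it to $(s_a,\psi_{a_1},\dots,\psi_{a_j})$, joining two positions when their vertices are equal or adjacent. There are $(j+1)^{j-1}\le e^jj!$ labelled trees on the positions. Each is compatible with at most $(D+1)^j$ tuples $(a_1,\dots,a_j)$. So on $\Omega$,

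$$Q_j(v):=\frac1{j!}\,\mathrm{cum}(s_a,\underbrace{\Psi,\dots,\Psi}_{j})\quad\text{satisfies}\quad|Q_j(v)|\le\rho^j,\qquad\rho=16e(D+1)c_0 .$$

Choose $c_0$, depending only on $D$ and $\gamma$, so that $\rho\le1/2$ and $\rho^{2r}\le d^{-20}$.

The $Q_j$ are the Taylor coefficients at zero of the meromorphic function $w\mapsto\mathbb E_s[s_ae^{w\Psi}]/\mathbb E_s[e^{w\Psi}]$. On $\Omega$ the series has radius at least two, so $\bar s_a=\sum_jQ_j$ there.

Only connected tuples contribute to $Q_j$. Hence $f_a=\sum_{j\le r}Q_j$ is a polynomial of the form $\theta\cdot\phi_a$. On $\Omega$ we have $|f_a|\le2$ and $|\bar s_a-f_a|\le\rho^r$. Applying (14) to $\Omega$ gives $\|\theta\|^2\le8L^2$, so $|f_a|\le3L^3$ on $\Omega_a$. Since $|\bar s_a|\le1$,

$$\mathbb E(\bar s_a-f_a\mathbf 1_{\Omega_a})^2\le\rho^{2r}+2d^{-20}(1+3L^3)^2\le d^{-19}.$$

Summing over coordinates and steps gives $\mathcal A\le Td\cdot d^{-19}=d^{-15}$.

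**Step 4: conclusion.** By (4), $\mathcal D\le d^{-5}$. Theorem 1 gives

$$\eta\le\sqrt{24m\,d^{-5}}+2d^9e^{-d^{\gamma/2}/108}=O(d^{-2}).$$

The laws $P_T$ and $P_0$ differ only in that the Gaussian noise has variance $1+1/T$ instead of $1$. Thus $\mathrm{KL}(P_T^{\otimes m}\|P_0^{\otimes m})\le md/(4T^2)$, and Pinsker's inequality gives the total variation claim.

Next, $\kappa=6K/(5n)\le2d^{-\gamma/2}$. Since $\mathcal I\le\frac d2\log(1+2T)\le2d\log d$, Theorem 3 gives the information bound. The features do not depend on $P_0$, and the number of steps and all matrix sizes are polynomial in $d$. ∎

### Proof of Theorem 5(b)

The class contains $\mathcal N(\vartheta,I_d)$ whenever $\|\vartheta\|_\infty\le\beta$. Under the prior $\vartheta\sim\mathcal N(0,I_d/n)$, this condition holds with probability tending to one.

Let $\hat\vartheta$ be the posterior mean. Then $w=\vartheta-\hat\vartheta\sim\mathcal N(0,I_d/(2n))$ is independent of $S$. Consider the set

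$$E=\big\{x:\ \|x-\hat\vartheta\|^2\le4d,\ \ \langle x-\hat\vartheta,w\rangle\ge d/(4n)\big\}.$$

A fresh draw from $\mathcal N(\vartheta,I_d)$ lies in $E$ with probability tending to one, because $\|w\|^2=(1+o_P(1))d/(2n)\to\infty$.

A draw from $\hat P_S$ is independent of $w$ given $S$. When it satisfies the first condition, its inner product with $w$ is conditionally centered with variance at most $2d/n$. By Chebyshev's inequality it lies in $E$ with probability at most $32n/d\to0$.

So the total variation risk averaged over the prior tends to one, and hence so does its supremum over the class. ∎
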